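\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{lm}{Lemma}
\newtheorem{theorem}[lm]{Theorem}
\newtheorem{cor}[lm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lm]{Definition}
\newtheorem{qq}[lm]{Problem}
\newtheorem{eg}[lm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\title{The Limits of Varying Susceptibility to Persuasion:\\ Tight Bounds for Independent Innate Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abebe, Kleinberg, Parkes and Tsourakakis proposed to steer the opinions in a social network by choosing each agent's resistance to persuasion from an interval $[\ell,u]$. Their experiments, mostly with randomly drawn innate opinions, show that the effect can be large. We ask:
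\begin{quotation}
If innate opinions are independent samples from one distribution on $[0,1]$, how close to $1$ can the best intervention bring the average opinion, and which networks hold out the most?
\end{quotation}
We answer this up to constant factors for connected, undirected, unweighted networks. For uniform opinions and at least $u/\ell$ agents, the expected distance from $1$ is of order
\[
\ell^{1/4}+(\ell^2/u)^{1/7}+(\ell/u)^{1/2}
\]
on the hardest network, and each term dominates in some range. The order is $\ell^{1/3}+(\ell/u)^{1/2}$ on the hardest tree and $(\ell/u)^{1/2}$ on the easiest network. These are cases of a theorem that covers every network size, every bound on the degeneracy, and every opinion distribution with mean bounded away from $1$. The hardest networks consist of small dense communities at the ends of long paths. The matching upper bound comes from a version of the Barnes--Feige bound on short random walks for traps that may fail. We also find the worst-case order under a budget of $k\le n/32$ of the $n$ agents, for uniform opinions, equal initial resistances and $u=1$.
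\end{abstract}

\section{Introduction}

A campaign can change what a population ends up believing without changing anyone's own convictions. It is enough to make some people more willing, and others less willing, to listen to their neighbors. Abebe, Kleinberg, Parkes and Tsourakakis \cite{akpt} turned this observation into an optimization problem in the Friedkin--Johnsen model \cite{fj}. Agent $i$ has a fixed \emph{innate opinion} $s_i\in[0,1]$, and a planner selects its \emph{resistance parameter} $\alpha_i\in[\ell,u]$ so as to maximize the sum of opinions at equilibrium.

Much is now known about computing such an intervention \cite{cls,journal,cl,marumo}. Less is known about what it achieves. Abebe et al.\ raise this question and address it in two ways. They design a star on which the increase is unbounded, and they run experiments on real topologies with random innate opinions, $\ell=0.001$ and $u=1$. Neither says what holds on all networks. If $\ell=0$ were allowed, the most favorable agent could impose its opinion on any connected network \cite{journal}. For $\ell>0$ every agent keeps some of its own view, and the network matters.

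\begin{tcolorbox}
\begin{qq}\label{prob}
Let the innate opinions be independent and identically distributed. Call the expected distance between $1$ and the optimized average opinion the \emph{shortfall}. How large, and how small, can the shortfall of a connected network on $n$ agents be?
\end{qq}
\end{tcolorbox}

\spara{The Present Work.} We solve Problem~\ref{prob} up to constant factors for undirected, unweighted networks and every opinion distribution whose mean is bounded away from $1$ (Theorem~\ref{thm:main}). For uniform opinions and $n\ge u/\ell$, the orders of the shortfall are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Easiest network & $(\ell/u)^{1/2}$\\
Hardest tree, or hardest planar network & $(\ell/u)^{1/2}+\ell^{1/3}$\\
Hardest network & $(\ell/u)^{1/2}+(\ell^2/u)^{1/7}+\ell^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
Thus the effect seen in the experiments of \cite{akpt} occurs on every large connected network once $\ell/u$ is small enough, and the last row is the best guarantee of this kind. That row has three regimes. If $u\ge\ell^{1/4}$, the order is $\ell^{1/4}$, and raising $u$ further does not improve it. If $\ell^{3/5}\le u\le\ell^{1/4}$, the order is $(\ell^2/u)^{1/7}$. If $u\le\ell^{3/5}$, all the networks have the same shortfall up to a constant factor.

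Our lower bounds hold against a planner who sees the network and all opinions and has unlimited computing power. Our upper bounds are attained by a ranking rule, which gives resistance $u$ to a suitable number of the most favorable agents and $\ell$ to the rest. Its analysis rests on a bound for the lifetime of a random walk among random traps, each of which stops the walk with probability $u$ per visit (Lemma~\ref{lm:trap}). For $u=1$ and unrestricted networks, that bound follows from a theorem of Barnes and Feige \cite{bf}. The exponent $1/7$ comes from its dependence on $u$.

We then consider a budget of $k\le n/32$ targets, with uniform opinions, $u=1$, and a common initial resistance $a$. The worst-case shortfall has order $\min\{1,\,1/n+a^{1/4}+a(n/k)^3\}$ (Theorem~\ref{thm:budget}). It is attained by the simplest baseline of \cite{akpt}, with a cap on the number of targets. In this setting, neither their greedy heuristic nor an exact algorithm has a better worst-case order.

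\section{Model}\label{sec:model}

Throughout, $G=(V,E)$ is a connected simple undirected graph on $n\ge2$ agents, with degrees $d_i$ and random walk matrix $P$, and $0<\ell\le u\le1$. Given resistances $\alpha\in(0,1]^V$, the equilibrium opinions satisfy $z_i=\alpha_is_i+(1-\alpha_i)(Pz)_i$. We work with the \emph{gaps} $g_i=1-s_i$ and with $w_i=1-z_i$, so that
\begin{equation}\label{eq:w}
w_i=\alpha_ig_i+(1-\alpha_i)(Pw)_i .
\end{equation}

The gaps are independent and identically distributed. We write $\mu$ for their mean, $g_{\min}=\min_ig_i$, and $Q(p)=\inf\{x:\Pr[g_i\le x]\ge p\}$ for their quantile function, which is nondecreasing and left-continuous. We realize them as $g_i=Q(U_i)$, with $U_i$ independent and uniform on $(0,1)$.

\begin{defi}
The \emph{shortfall} of $G$ is
\[
\Delta(G)=\E\Big[\min_{\alpha\in[\ell,u]^V}\ \frac1n\sum_{i\in V}w_i\Big].
\]
\end{defi}

The expected optimum of the unbudgeted opinion maximization problem of \cite{akpt} is $n(1-\Delta(G))$. Minimization is covered by taking $g=s$ and $w=z$.

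Let $\mathcal G(n,\kappa)$ be the set of connected graphs on $n$ agents with \emph{degeneracy} at most $\kappa$. This means that the agents can be ordered so that each has at most $\kappa$ earlier neighbors, and it implies that any $j$ agents span at most $\kappa j$ edges. The case $\kappa=1$ gives the trees, $\kappa=5$ includes the planar graphs, and $\kappa=n$ is no restriction. We write $x\asymp y$ if $x/y$ lies between two positive absolute constants.

\begin{eg}
Some assumption on the placement of opinions is needed. Take a path with $s_i=i/n$. The walk of Lemma~\ref{lm:basic} below makes at most $1/\ell$ moves in expectation, so $z_i\le s_i+1/(\ell n)$ under every intervention. For large $n$ the average opinion therefore cannot be raised much above $1/2$.
\end{eg}

We use the standard random walk description of the equilibrium \cite{gtt,gs}. Let $X_0,X_1,\dots$ be a simple random walk on $G$, and let $\xi_0,\xi_1,\dots$ be independent uniform variables on $[0,1]$, which we call \emph{coins}. The walk is \emph{absorbed} at the first time $t$ with $\xi_t\le\alpha_{X_t}$.

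\begin{lm}\label{lm:basic}
Fix $g$ and $\alpha$. Then $w_x$ is the expected gap of the agent at which the walk from $x$ is absorbed. Moreover, $w\ge v$ for every vector $v$ that satisfies
\begin{equation}\label{eq:sub}
(1-\alpha_i)\big(v_i-(Pv)_i\big)\le\alpha_i(g_i-v_i)\qquad\text{for all }i\in V.
\end{equation}
\end{lm}

\begin{proof}
The right side of \eqref{eq:w} defines a monotone contraction $F$ in the maximum norm. By conditioning on the first step, the vector of expected gaps at absorption is a fixed point of $F$, so it equals $w$. Condition \eqref{eq:sub} says that $v\le F(v)$. Hence $v\le F(v)\le F^2(v)\le\cdots\to w$.
\end{proof}

\section{Unbudgeted Opinion Optimization}\label{sec:unbudgeted}

For $1/n\le p\le1$ define
\[
\Gamma(p)=\frac{\min\{\kappa,1/p\}}{p},\qquad
R(p)=\frac1p+\frac1{\sqrt{up}}+\frac1{upn},
\]
\[
T_0(p)=\frac1{up},\qquad T(p)=T_0(p)+\Gamma(p)R(p).
\]
Think of the most favorable fraction $p$ of the agents as traps for the walk. Then $\Gamma(p)$ is the order of the number of edges that a group of $1/p$ agents can span, and $R(p)$ will bound how often each of these edges is crossed. For $h\in\{T_0,T\}$ put
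\[
\Psi[h]=\E g_{\min}+\inf_{1/n\le p\le1/2}\big(Q(p)+\ell\,h(p)\big).
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all integers $n\ge2$ and $\kappa\ge1$, all $0<\ell\le u\le1$, and independent gaps with any common distribution on $[0,1]$ of mean $\mu$:
\begin{itemize}
\item[(a)] $\displaystyle c\mu\,\Psi[T]\le\max_{G\in\mathcal G(n,\kappa)}\Delta(G)\le C\,\Psi[T]$.
\item[(b)] Every connected graph on $n$ agents has $\Delta(G)\ge c\mu\,\Psi[T_0]$, and the complete graph has $\Delta(G)\le C\,\Psi[T_0]$.
\end{itemize}
\end{theorem}

We prove the upper bounds first, then the lower bounds, and then evaluate the formulas.

\subsection{Upper Bounds}

For a nonempty set $A\subseteq V$ of \emph{traps}, let
\[
\tau=\min\{t\ge0: X_t\in A\text{ and }\xi_t\le u\}.
\]
We write $\E_x$ for expectation over the coins and the walk started at $x$.

\begin{lm}\label{lm:rank}
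If $\alpha_i=u$ on $A$ and $\alpha_i=\lambda$ outside $A$, then $w_x\le\max_{i\in A}g_i+\lambda\,\E_x\tau$ for every $x$.
\end{lm}

\begin{proof}
Absorption outside $A$ requires a time $t<\tau$ with $X_t\notin A$ and $\xi_t\le\lambda$. The event $\{t<\tau,\,X_t\notin A\}$ is independent of $\xi_t$. So this has probability at most $\lambda\sum_t\Pr[t<\tau]=\lambda\E_x\tau$. All gaps are at most $1$, and Lemma~\ref{lm:basic} gives the claim.
\end{proof}

The next lemma uses two standard facts about finite electrical networks with a ground vertex \cite[Chapter~2]{lp}. First, for the network walk started at $x$, the expected number of visits to $x$ before the ground is reached equals the total conductance at $x$ times the effective resistance from $x$ to the ground. Second, this effective resistance is at most the energy of any unit flow from $x$ to the ground (Thomson's principle).

\begin{lm}\label{lm:cross}
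Let $x\notin A$, and let $B$ be a connected set of agents that contains $x$ and $r\ge1$ traps. Up to time $\tau$, the walk from $x$ crosses any given edge at most $2\big(|B|+1/(ur)\big)$ times in expectation.
\end{lm}

\begin{proof}
For a walk started at $y$, the expected number of moves out of $y'$ along one specified edge, up to time $\tau$, is
\[
\gamma(y,y')=\sum_{y=y_0,y_1,\dots,y_j=y'}\ \prod_{i=0}^{j}\frac{1-u\mathbf 1[y_i\in A]}{d_{y_i}},
\]
where the sum is over walks of all lengths in $G$. Reversing the walks shows that $\gamma$ is symmetric. Hence $\gamma(x,y)=\gamma(y,x)\le\gamma(x,x)$, by the Markov property at the first visit to $x$.

Give every edge conductance $1$, and join each $i\in A$ to the ground with conductance $d_iu/(1-u)\ge u$. If $u=1$, identify $A$ with the ground. The network walk is our walk stopped at $\tau$, so $\gamma(x,x)$ is the effective resistance from $x$ to the ground. Along a spanning tree of $B$, send $1/r$ units of flow from $x$ to each of the $r$ traps, and from there to the ground. Each tree edge carries at most one unit, so the energy is at most $|B|+r\cdot r^{-2}/u$. Adding the two directions of the given edge completes the proof.
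\end{proof}

\begin{lm}\label{lm:trap}
Let $G\in\mathcal G(n,\kappa)$, let $A$ be a uniformly random set of $m\ge1$ agents, and let $p=m/n$. From every starting point, the expectation of $\tau$ over $A$, the walk and the coins is at most $10\,T(p)$.
\end{lm}

\begin{proof}
Let the walk run forever. Say that agent $i$ is \emph{tested} at the first time $t$ with $X_t=i$ and $\xi_t\le u$. Let $x_1,\dots,x_n$ be the agents in the order in which they are tested, at times $\sigma_1<\dots<\sigma_n$. Then $\tau=\sigma_J$, where $J=\min\{j:x_j\in A\}$. The positions of $A$ in this order form a uniformly random $m$-set, whatever the order is. So $J$ is independent of the walk and the coins, and $\Pr[J>j]\le(1-p)^j$. Comparison with a geometric variable gives
\begin{equation}\label{eq:mom}
\E J\le1/p,\qquad \E J^2\le2/p^2,\qquad \E J^3\le6/p^3 .
\end{equation}

Call a time $t$ \emph{fresh} if $X_t$ was not tested before time $t$. At each fresh time a test occurs with probability $u$, independently of the past. Thus $[0,\sigma_j]$ contains $j/u$ fresh times in expectation, and $[0,\tau]$ contains at most $1/(up)$. The expected number of moves up to time $\tau$ that begin or end at a fresh time is therefore at most $2/(up)$.

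Every other move up to time $\tau$ crosses an edge $\{x_i,x_j\}$ with $i<j<J$, and does so after time $\sigma_j$. Charge this move to $j$. Let $e_j$ be the number of neighbors of $x_j$ among $x_1,\dots,x_{j-1}$.

Condition on the walk and the coins up to time $\sigma_j$, and on $J>j$. Then $A$ is a uniformly random $m$-subset of the $n-j$ untested agents, and the walk starts afresh at $x_j\notin A$. List all agents in breadth-first order from $x_j$. Put $r=\min\{m,\lceil\sqrt{p/u}\,\rceil\}$, and let $B$ be the shortest prefix of the list that contains $r$ traps. This set is connected. Among the untested agents, the $r$-th trap has expected position $r(n-j+1)/(m+1)\le r/p$. Therefore
\[
\E|B|+\frac1{ur}\le j+\frac rp+\frac1{ur}
\le j+\Big(\frac1p+\frac1{\sqrt{up}}\Big)+\Big(\frac1{\sqrt{up}}+\frac1{um}\Big)\le j+2R(p).
\]
By Lemma~\ref{lm:cross}, the conditional expectation of the charge to $j$ is at most $2e_j(j+2R(p))$.

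The sum $\sum_{j<J}e_j$ counts the edges spanned by $J-1$ agents, so it is at most $\min\{\kappa J,J^2/2\}$. By \eqref{eq:mom} and $1/p\le R(p)$, the expected total charge is at most
\[
2\,\E\Big[\min\{\kappa J,J^2/2\}\,\big(J+2R(p)\big)\Big]
\le2\min\Big\{\frac{4\kappa}{p},\frac5{p^2}\Big\}R(p)\le10\,\Gamma(p)R(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix $p\in[1/n,1/2]$. Let $Z$ be the number of agents with $U_i\le p$, let $M=\max\{1,Z\}$, and let $A$ consist of the $M$ agents with the smallest $U_i$. Give resistance $u$ to $A$ and $\ell$ to all other agents. Every gap in $A$ is at most $Q(p)+g_{\min}$. Given $M$, the set $A$ is uniformly random. Lemmas~\ref{lm:rank} and~\ref{lm:trap} yield
\[
\E w_x\le\E g_{\min}+Q(p)+10\ell\;\E\,T(M/n)\qquad\text{for every }x.
\]
The function $T$ is nonincreasing and $p^3T(p)$ is nondecreasing, so $T(M/n)\le(1+(np/M)^3)\,T(p)$. Since $Z$ is binomial,
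\[
\E M^{-3}\le\E\frac{24}{(Z+1)(Z+2)(Z+3)}\le\frac{24}{(n+1)(n+2)(n+3)p^3}.
\]
Hence $\E\,T(M/n)\le25\,T(p)$, and $\Delta(G)\le250\,\Psi[T]$.

On the complete graph, the walk is stopped within any two consecutive times with conditional probability at least $uM/n$. So $\E_x\tau\le2T_0(M/n)$, and the same calculation gives $\Delta(G)\le50\,\Psi[T_0]$.
\end{proof}

\subsection{Lower Bounds}

We use two simple facts repeatedly. For $y\in[0,1]$ and $b,q\ge0$ we have $\min\{by,q\}\ge y\min\{b,q\}$. Also, $\E[g_i\mid U_i>p]\ge\mu$, because $Q$ is nondecreasing. We begin with the obstacle that is present in every network.

\begin{lm}\label{lm:all}
For every $G$ and $0<p\le1/2$,
\[
\Delta(G)\ge\E g_{\min},\qquad
\Delta(G)\ge\frac{\mu\ell}{u},\qquad
\Delta(G)\ge\frac{\mu}{16}\min\{Q(p),\ell\,T_0(p)\}.
\]
\end{lm}

\begin{proof}
The first bound follows from Lemma~\ref{lm:basic}. For the others, fix a starting point, and condition on the walk and on the set of times with $\xi_t\le u$. Let $Y_1,Y_2,\dots$ be the positions at these times. Absorption can occur only at these times. If the walk survives until the $j$-th of them, it is absorbed there with probability $\alpha_{Y_j}/u\ge\ell/u$. For every $\alpha$, the conditional expected gap at absorption is thus at least $(\ell/u)g_{Y_1}$. Averaging gives the second bound.

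Let $K=\lfloor1/(2p)\rfloor\ge1/(4p)$, and suppose that $U_{Y_j}>p$ for all $j\le K$. If the walk is absorbed at one of the first $K$ times with probability at least $1/2$, the conditional expected gap is at least $Q(p)/2$. Otherwise it survives until each of them with probability at least $1/2$, and the conditional expected gap is at least $\frac{\ell}{2u}\sum_{j\le K}g_{Y_j}$. In both cases it is at least
\[
\frac12\Big(\frac1K\sum_{j\le K}g_{Y_j}\Big)\min\{Q(p),K\ell/u\},
\]
an expression that does not involve $\alpha$. Now average over the $U_i$ with the $Y_j$ fixed. Our supposition has probability at least $1-pK\ge1/2$, and given it, each $g_{Y_j}$ has mean at least $\mu$. This proves the third bound.
\end{proof}

We now build the hard networks. Informally, a community of about $1/p$ agents has a constant chance of containing no trap. If it hangs from a path of length $L$, the walk crosses each of its edges about $L$ times before escaping. The path holds about $pL$ traps, each visited about $L$ times, so they stop the walk only when $upL^2$ is of order one or more. For $u<p$ we can therefore take $L$ near $1/\sqrt{up}$, although the path then contains many traps. Balancing $p$ against $\ell p^{-2}L$ suggests the exponent $1/7$.

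\begin{defi}\label{def:net}
Let $1\le K\le n/2$ and $L\ge1$ be integers. A \emph{community} $H$ has $K$ agents. Among them, $\min\{\kappa,K\}$ \emph{leaders} are adjacent to all other members, and there are no further edges. One leader is the \emph{hub}. A \emph{gadget} is a community together with a \emph{tail}, a path of $W=\min\{L,n-K\}$ further agents at positions $1,\dots,W$, where position $1$ is adjacent to the hub.

If $K+L>n$, the network $G(K,L)$ is a single gadget. Otherwise it consists of $\lfloor n/(K+L)\rfloor$ gadgets and a \emph{backbone}, which is a path through the last tail agents of the gadgets and all remaining agents.
\end{defi}

The gadgets contain at least half of the agents. Order the backbone first, then each tail from its far end, then the hub, the other leaders and the rest of the community. This shows that $G(K,L)\in\mathcal G(n,\kappa)$. Every member of a community has degree at least $\min\{\kappa,K\}/2$.

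\begin{lm}\label{lm:gadget}
Fix gaps $g\in[0,1]^V$, resistances $\alpha\in(0,u]^V$, a gadget of $G(K,L)$, and $q\ge0$. Let $N$ be the number of its tail agents at positions less than $L$ whose gap is less than $q$. Suppose that $g_i\ge q$ on its community $H$, and that $8uNL\le1$. Then on $H$ and at all tail positions up to $L/2$,
\[
w_i\ge\frac1{16}\min\{SL,\,q\},\qquad\text{where }S=\sum_{j\in H}d_j\alpha_jg_j .
\]
\end{lm}

\begin{proof}
We may assume $q>0$, and then $S>0$. Put $I=\min\{S/2,\,q/(4L)\}$. We construct a vector $v$ that satisfies \eqref{eq:sub}, as the potential of a current $I$ that leaves the community through the tail.

Call the $N$ agents in the statement \emph{low}, and let $N_j$ count those at positions at most $j$. For $0\le j\le L$ define
\[
I_j=I\Big(1-\frac{N_j}{2N}\Big),\qquad \phi_j=\sum_{i=j}^{L-1}I_i,
\]
with $I_j=I$ if $N=0$. Then $I(L-j)/2\le\phi_j\le IL$. Let $v$ equal $\phi_j$ at tail position $j$, $\phi_0$ at the hub, and $0$ outside the gadget. On the rest of $H$, let $v$ be the unique solution of the Dirichlet problem
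\begin{equation}\label{eq:dir}
d_i\big(v_i-(Pv)_i\big)=f_i,\qquad\text{where } f_i=I\,d_i\alpha_ig_i/S .
\end{equation}
The sum of the left sides over all of $H$ is $\phi_0-\phi_1=I$, which is also $\sum_{i\in H}f_i$. So \eqref{eq:dir} holds at the hub as well. Since $f\ge0$, the minimum principle gives $v\ge\phi_0$ on $H$. The hub is adjacent to every other member, so summing \eqref{eq:dir} over those members gives $\sum_{i\in H}(v_i-\phi_0)\le I$. Consequently $0\le v\le IL+I\le q/2$ everywhere.

We check \eqref{eq:sub} in four cases.
\begin{itemize}
\item For $i\in H$, we have $0\le v_i-(Pv)_i=I\alpha_ig_i/S\le\alpha_ig_i/2\le\alpha_i(g_i-v_i)$.
\item Outside the gadget and at tail position $L$, we have $v_i=0$. The left side of \eqref{eq:sub} is then nonpositive and the right side is nonnegative.
\item At a tail position $j<L$, the difference $(Pv)_i-v_i$ equals $(I_{j-1}-I_j)/2$ if $j<W$, and $I_{j-1}$ if $j=W$. It is nonnegative. This suffices if the agent is not low, since then $g_i\ge q\ge v_i$.
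\item At a low agent the same difference is at least $I/(4N)$. Here $N\ge1$, so $u\le1/8$, and the left side of \eqref{eq:sub} is at most $-I/(8N)$. The right side is at least $-uIL\ge-I/(8N)$.
\end{itemize}
By Lemma~\ref{lm:basic}, $w\ge v$. At the agents in question, $v_i\ge IL/4\ge\min\{SL,q\}/16$.
\end{proof}

\begin{lm}\label{lm:hard}
There is an absolute constant $c_1>0$ such that, for every $p\in[1/n,1/2]$, some $G\in\mathcal G(n,\kappa)$ has $\Delta(G)\ge c_1\mu\min\{Q(p),\,\ell\,\Gamma(p)R(p)\}$.
\end{lm}

\begin{proof}
Take $q=Q(p)$ and $G=G(K,L)$, where
\[
K=\Big\lfloor\frac1{2p}\Big\rfloor,\qquad
L=\max\{K,\lfloor L_1\rfloor\},\qquad
L_1=\max\Big\{\frac1{4\sqrt{up}},\frac1{16upn}\Big\}.
\]
Then $1/(4p)\le K\le n/2$ and $L\ge L_1/2$, so $R(p)\le4L+8L+32L=44L$. The volume $\vol=\sum_{i\in H}d_i$ of a community is at least $K\min\{\kappa,K\}/2\ge\Gamma(p)/32$.

Fix a gadget. With probability at least $1-pK\ge1/2$, all $i\in H$ have $U_i>p$, and hence $g_i\ge q$. We claim that also $8uNL\le1$ with probability at least $1/2$. Indeed $\E N\le pW$. If $L=K$, this gives $\Pr[N=0]\ge1/2$. Otherwise $L\le L_1$, so
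\[
\E[8uNL]\le8up\min\{L^2,nL\}\le1/2,
\]
and Markov's inequality applies. The two events concern different agents, so both hold with probability at least $1/4$.

Let $y=\sum_{i\in H}d_ig_i/\vol\in[0,1]$. Given the two events, $y$ has mean at least $\mu$. Every $\alpha\in[\ell,u]^V$ has $S\ge\ell\,\vol\,y$. So on these events Lemma~\ref{lm:gadget} gives $w_i\ge\frac y{16}\min\{\ell\,\vol\,L,q\}$ on at least half of the gadget, simultaneously for all $\alpha$. Summing over the gadgets,
\[
\Delta(G)\ge\frac14\cdot\frac14\cdot\frac{\mu}{16}\min\Big\{\frac{\ell\,\Gamma(p)R(p)}{32\cdot44},\,Q(p)\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We may assume $\mu>0$. For (a), let $D$ be the maximum shortfall in $\mathcal G(n,\kappa)$, and let $h=T$. For (b), let $D=\Delta(G)$ and $h=T_0$. Observe that
\[
\E g_{\min}\ge(1-1/n)^nQ(1/n)\ge Q(1/n)/4,\qquad h(1/2)\le22/u .
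\]
Let $\beta=C_1D/\mu$ for a large absolute constant $C_1$. Lemma~\ref{lm:all}, together with Lemma~\ref{lm:hard} in case (a), gives
\[
Q(1/n)\le\beta,\qquad \ell h(1/2)\le\beta,\qquad
\min\{Q(p),\ell h(p)\}\le\beta\quad\text{for all }p\in[1/n,1/2].
\]
Let $p^*$ be the largest $p\in[1/n,1/2]$ with $Q(p)\le\beta$. It exists by left-continuity. If $p^*<1/2$, then $\ell h(p)\le\beta$ for all $p\in(p^*,1/2]$, and so $\ell h(p^*)\le\beta$ by continuity. This also holds if $p^*=1/2$. Hence $\Psi[h]\le D+2\beta\le(1+2C_1)D/\mu$.
\end{proof}

\subsection{Uniform and Binary Opinions}

\begin{cor}\label{cor:unif}
Let the innate opinions be independent and uniform on $[0,1]$. Over connected graphs on $n\ge2$ agents,
\begin{align*}
\max_G\Delta(G)&\asymp\frac1n+\Big(\frac\ell u\Big)^{1/2}+\ell^{1/4}+\Big(\frac{\ell^2}u\Big)^{1/7}+\Big(\frac\ell{un}\Big)^{1/4},\\
\max_{G\text{ a tree}}\Delta(G)\asymp\max_{G\text{ planar}}\Delta(G)&\asymp\frac1n+\Big(\frac\ell u\Big)^{1/2}+\ell^{1/3},\\
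\min_G\Delta(G)&\asymp\frac1n+\Big(\frac\ell u\Big)^{1/2}.
\end{align*}
If $n\ge u/\ell$, the terms that contain $n$ can be dropped.
\end{cor}

\begin{proof}
Here $Q(p)=p$, $\mu=1/2$ and $\E g_{\min}=1/(n+1)$. For at most four coefficients $b_j\in(0,1]$ and exponents $\theta_j\in[1,3]$,
\[
\inf_{1/n\le p\le1/2}\Big(p+\sum_jb_jp^{-\theta_j}\Big)\asymp\frac1n+\sum_jb_j^{1/(1+\theta_j)} .
\]
For the lower bound, use $p\ge1/n$ and $p+bp^{-\theta}\ge b^{1/(1+\theta)}$. For the upper bound, let $p$ be the largest term on the right, or $1/2$ if that is smaller.

For $\kappa=n$ we have $T(p)=(up)^{-1}+p^{-3}+u^{-1/2}p^{-5/2}+(un)^{-1}p^{-3}$, which gives the first line. For $1\le\kappa\le5$ we have
\[
T(p)\asymp\frac1{up}+\frac1{p^2}+\frac1{u^{1/2}p^{3/2}}+\frac1{up^2n}\asymp\frac1{up}+\frac1{p^2},
\]
because the third term is the geometric mean of the first two, and $pn\ge1$. This gives the second line. The third line comes from $T_0$. If $n\ge u/\ell$, both terms that contain $n$ are at most $(\ell/u)^{1/2}$.
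\end{proof}

The theorem also tells us how small a minority can win over every large network.

\begin{cor}
Let each agent independently have opinion $1$ with probability $\pi\in(0,1/2]$, and opinion $0$ otherwise. Then, over connected graphs on $n$ agents,
\[
\limsup_{n\to\infty}\ \max_G\Delta(G)\asymp\min\Big\{1,\ \frac{\ell}{u\pi}+\frac{\ell}{\pi^3}+\frac{\ell}{u^{1/2}\pi^{5/2}}\Big\}.
\]
This is small exactly when $\pi$ is large compared with $\ell/u+\ell^{1/3}+(\ell^2/u)^{1/5}$.
\end{cor}

\begin{proof}
We have $\mu\ge1/2$ and $\E g_{\min}=(1-\pi)^n$. Also $Q(p)=0$ for $p\le\pi$, and $Q(p)=1$ for $p>\pi$. Since $\ell T(1/2)\le22$, it follows that $\Psi[T]\asymp(1-\pi)^n+\min\{1,\ell T(\pi)\}$ for $n\ge1/\pi$. Take $\kappa=n$ and let $n\to\infty$.
\end{proof}

\section{Budgeted Opinion Optimization}\label{sec:budgeted}

We now let $u=1$ and give all agents the same initial resistance $a\in[\ell,1]$. The planner may change the resistances of at most $k$ agents, the \emph{targets}, to any values in $[\ell,1]$. Let $\Delta_k(G)$ be the shortfall when the minimum is restricted to these interventions. Baseline~I of \cite{akpt} gives resistance $1$ to the $k$ agents with the highest innate opinions.

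\begin{theorem}\label{thm:budget}
Let the innate opinions be independent and uniform, let $0<\ell\le a\le u=1$, and let $1\le k\le n/32$. Over connected graphs on $n$ agents,
\[
\max_G\Delta_k(G)\asymp\min\Big\{1,\ \frac1n+a^{1/4}+a\Big(\frac nk\Big)^3\Big\}.
\]
On every such graph, the upper bound is achieved by Baseline~I with $m=\min\{k,\lceil na^{1/4}\rceil\}$ targets.
\end{theorem}

\begin{proof}
Take $\kappa=n$ and $p=m/n$. Since $u=1$, we have $T(p)\le4p^{-3}$. The targets of the baseline form a uniformly random $m$-set, and their largest gap has mean $m/(n+1)\le p$. By Lemmas~\ref{lm:rank} and~\ref{lm:trap}, its shortfall is at most $p+40ap^{-3}$. It is also at most $1$. As $p\le1/n+a^{1/4}$ and $ap^{-3}\le a^{1/4}+a(n/k)^3$, the upper bound follows.

For the lower bound it suffices to treat the three terms separately. Every graph has $\Delta_k(G)\ge\E g_{\min}=1/(n+1)$. For the other two terms we use $G(K,K)$. It has $b\ge n/(4K)$ gadgets, and its communities are cliques whose members have degree at least $K/2$.

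\spara{The term $a^{1/4}$.} We may assume $a^{1/4}>1/n$. Let $K=\lceil a^{-1/4}/4\rceil\le n/2$ and $q=1/(4K)$. Then $\delta=\frac1{16}\min\{aK^3/2,q\}\asymp a^{1/4}$. Call a gadget \emph{clean} if all its $2K$ gaps are at least $q$. This has probability at least $1/2$, and given it, each gap has mean at least $1/2$.

Fix any intervention and a clean gadget. Let $Ky$ be the total gap of the community members that are not targets, so $y\in[0,1]$. In Lemma~\ref{lm:gadget} we have $N=0$ and $S\ge aK^2y/2$, and therefore $\sum_{i\in H}w_i\ge\delta Ky$. The targets have total gap at most $k$. Hence every intervention satisfies
\[
\sum_{i\in V}w_i\ge\delta\Big(\sum_{\text{clean gadgets}}\ \sum_{i\in H}g_i-k\Big).
\]
The right side has expectation at least $\delta(bK/4-k)\ge\delta n/32$.

\spara{The term $\min\{1,a(n/k)^3\}$.} Let $K=\lfloor n/(16k)\rfloor$, so that $K\ge n/(32k)$ and $b\ge4k$. Fix a gadget, and give all its agents resistance $a$. For $i\in H$, let $\omega_{ij}$ be the probability that the walk from $i$ is absorbed at $j$ before it reaches the last tail agent. The number $\Omega=\sum_{i\in H}\sum_j\omega_{ij}$ is the same for all gadgets.

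To bound $\Omega$, give the last tail agent resistance $1$ and gap $0$, and give all other agents gap $1$. Then $w_i=\sum_j\omega_{ij}$ on $H$. Lemma~\ref{lm:gadget} with $q=1$ and $N=0$ shows that $\Omega\ge\frac K{16}\min\{aK^3/2,1\}$.

Return to the random gaps, and for each gadget let $Y=\sum_{i\in H}\sum_j\omega_{ij}g_j$. Then $Y\le\Omega$ and $\E Y=\Omega/2$. A gadget without targets has $\sum_{i\in H}w_i\ge Y$, and at most $k$ gadgets contain targets. So every intervention satisfies $\sum_iw_i\ge\sum_{\text{gadgets}}Y-k\Omega$. The right side has expectation
\[
\Big(\frac b2-k\Big)\Omega\ge\frac{b\Omega}4\ge\frac n{256}\min\{aK^3/2,1\}.\qedhere
\]
\end{proof}

For small $a$ and large $n$ there are thus two scales. A budget of order $na^{1/3}$ is necessary and sufficient to bring the shortfall of every network below a small constant. A budget of order $na^{1/4}$ is necessary and sufficient to reach the order $a^{1/4}$. The bound does not involve $\ell$, so the option of lowering resistances does not improve the worst-case order.

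\section{Related Work}

\spara{Optimizing Susceptibility.} The closest work is that of Abebe et al.\ \cite{akpt}, from which we take the model, the question of how large the effect can be, the use of random innate opinions, and the ranking baseline. Their polynomial-time result relied on a convexity claim that turned out to be incorrect. Chan, Liang and Sozio \cite{cls} replaced it by a local search argument, and the two papers were merged in \cite{journal}. We use neither argument. Later work treats budgets on the size of the changes \cite{cl,marumo}, objectives such as polarization and the median \cite{rst1,rst2}, robust opinion maximization \cite{robust}, and the accuracy of collective estimates \cite{tian}. We are not aware of earlier matching bounds on the value of the optimum over all networks.

\spara{Short Random Walks.} Barnes and Feige \cite{bf} proved that, on any connected graph with at least $N$ vertices, a random walk visits $N$ distinct vertices in expected time $O(N^3)$. Boczkowski, Peres and Sousi \cite{bps} extended such bounds to Eulerian digraphs. The Barnes--Feige theorem and \eqref{eq:mom} give the case $u=1$, $\kappa=n$ of Lemma~\ref{lm:trap} up to the constant, and this case suffices for the upper bound in Theorem~\ref{thm:budget}. Bounding the length of a walk edge by edge is an idea from \cite{aklr,bf}. Lemma~\ref{lm:trap} applies it to tested agents in place of visited ones, and spreads a flow over many traps. Walks among random traps have a large literature on lattices; see \cite{hw}.

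\spara{Extremal Networks.} For $\kappa\ge K$ our gadget is a lollipop graph, which Brightwell and Winkler \cite{bw} showed to be extremal for hitting times. There the tail and the clique have comparable sizes. In our middle regime the tail is much longer than the clique, and the bound has to hold against every choice of resistances. The random walk and electrical descriptions of opinion equilibria that we use appear in \cite{gtt,gs}.

\section{Conclusion}

For independent, identically distributed innate opinions with mean bounded away from $1$, we have determined up to constant factors how far interventions on susceptibility can move the hardest and the easiest connected undirected, unweighted network. In the worst case over networks, ranking agents by innate opinion achieves the same order as the optimal intervention. On a particular network, optimization may well do better.

Several questions remain. Our constants are too loose to predict the outcome of an experiment at $\ell=0.001$, and sharp constants would be of interest. In particular, for uniform opinions we do not know whether the complete graph is asymptotically the easiest network as $\ell/u\to0$. Theorem~\ref{thm:budget} leaves open the budgeted problem for small $u$, where it may pay to prefer targets of high degree. Finally, one could ask how the exponents change when the opinions of neighbors are correlated.

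\end{document}
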